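\documentclass[10pt]{article}
\usepackage{mathtools}
\usepackage{amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}


\begin{document}
\title{Time regularity in parabolic optimal control for diffusion coefficients
of pointwise bounded variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time-upwind space-time finite element methods for parabolic optimal control
rely on maximal $L_2$-regularity. We show that this property can fail if the
diffusion coefficient is only assumed to have bounded variation in time at each
point in space, even if the variation is uniformly small. A uniform bound on the
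variation yields an explicit fractional order of regularity, whose deficit is
sharp up to a constant factor for small variation. Maximal regularity does hold
if the time derivative of the coefficient is bounded in $L\log^\gamma L$,
uniformly in space, for some $\gamma>1$, and it can fail for $\gamma=1$. It also
holds for every coefficient that is piecewise Lipschitz on a conforming
simplicial space-time mesh.\\[1em]
Keywords: Parabolic optimal control problems; Maximal parabolic regularity;
Bounded variation; Moving interfaces.
\end{abstract}
%
%
\section{Introduction}
\label{sec:Introduction}
Let $\Omega\subset\R^d$, $d\ge1$, be a bounded Lipschitz domain,
$Q=\Omega\times(0,T)$, and $Lv=-\mathrm{div}_x(\nu\nabla_xv)$, where $\nu$ is a
measurable function on $Q$ with $0<\nu_1\le\nu\le\nu_2$. Given $y_d\in L_2(Q)$
and $\varrho>0$, we minimize
\begin{equation}
  \label{eqn:Cost}
  J(y,u)=\frac12\|y-y_d\|_{L_2(Q)}^2+\frac\varrho2\|u\|_{L_2(Q)}^2
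\end{equation}
over all $u\in L_2(Q)$ and $y\in Y_0$ with $\partial_ty+Ly=u$. Here $Y_0$ and
$P_T$ denote the subspaces of
$L_2(0,T;H_0^1(\Omega))\cap H^1(0,T;H^{-1}(\Omega))$ whose elements vanish at
$t=0$ and $t=T$, respectively. The minimizer is characterized by
$u=-p/\varrho$ and the optimality system
\begin{equation}
  \label{eqn:OS}
  \varrho\,(\partial_ty+Ly)=-p,\qquad -\partial_tp+Lp=y-y_d,\qquad
  (y,p)\in Y_0\times P_T;
\end{equation}
see \cite{Lions71}. We say that \eqref{eqn:OS} has \emph{maximal regularity} if
$\partial_ty$, $Ly$, $\partial_tp$ and $Lp$ belong to $L_2(Q)$ for every
$y_d\in L_2(Q)$.

Langer and Schafelner \cite{LS21} discretize \eqref{eqn:OS} on unstructured
space-time meshes by means of time-upwind test functions, and their consistency
argument uses maximal regularity. Referring to Dier \cite{Dier}, they infer it
from the assumption that $\nu(x,\cdot)$ has bounded variation for almost every
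$x$. However, Dier's theorem requires bounded variation of the map
$t\mapsto\nu(\cdot,t)\in L_\infty(\Omega)$. The difference matters in a typical
application of space-time meshes: a coefficient that jumps across a steadily
moving interface satisfies the first condition but not the second. This leads to
the question of how much regularity \emph{pointwise} bounded variation provides.

The general maximal regularity problem goes back to J.L.~Lions; see the survey
\cite{ADF}. Most sufficient conditions, such as those in \cite{Dier,DZ}, measure
the time dependence in an operator norm. Auscher and Egert \cite{AE} impose
conditions pointwise in $x$, but these imply H\"older continuity in $t$. Moving
jumps are admitted in \cite{DER}, where the time derivative is estimated in
spaces of negative order. Counterexamples are known for abstract symmetric forms
\cite{Fackler}, for complex coefficients \cite{BMV}, and, by recent work of
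Niebel \cite{Niebel}, for real scalar coefficients that are $1/2$-H\"older
continuous in time. Negative results on $L_q$-estimates in one space dimension
can be found in \cite{Krylov,DL}. To our knowledge, the question above has not
been addressed.

In this paper, we measure the pointwise variation by
\begin{equation}
  \label{eqn:beta}
  \beta(\nu)=\esssup_{x\in\Omega}\frac{\Var\nu(x,\cdot)}{\essinf_t\nu(x,t)},
  \qquad\mbox{and we set}\quad
  s(\beta)=\frac1\pi\arccos\frac{\beta}{2+\beta}.
\end{equation}
If $\beta(\nu)\le\beta<\infty$, then $y$ and $p$ belong to
$H^{1/2+s}(0,T;L_2(\Omega))$ for $0\le s<s(\beta)$
(Theorem~\ref{thm:Fractional}). The deficit $1/2-s(\beta)$ is at most
$\beta/(2\pi)$. For $0<\beta\le3$, a deficit of at least $c_*\beta$, with an
absolute constant $c_*>0$, occurs for a two-valued coefficient with a single
monotonically moving interface (Theorem~\ref{thm:Staircase}). Hence no positive
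bound on $\beta(\nu)$ ensures maximal regularity. For coefficients that are
absolutely continuous in $t$, the condition
\begin{equation}
  \label{eqn:Orlicz}
  \esssup_{x\in\Omega}\int_0^T|\partial_t\nu|\,
  \log^\gamma(e+|\partial_t\nu|)\dd t<\infty
\end{equation}
ensures it if and only if $\gamma>1$ (Theorems~\ref{thm:LlogL} and
\ref{thm:Continuous}). Finally, maximal regularity holds if $\nu$ is piecewise
Lipschitz on a conforming simplicial decomposition of $Q$, whatever topological
changes the interfaces undergo (Theorem~\ref{thm:Mesh}). Since the scheme in
\cite{LS21} is formulated for piecewise smooth coefficients, this result
supplies the regularity needed there.
%
%
\section{Fractional Regularity Estimates}
\label{sec:Fractional}
After reversing time in the adjoint equation, both equations in \eqref{eqn:OS}
have the form
\begin{equation}
  \label{eqn:Model}
  \partial_tz+Lz=f,\qquad z\in Y_0,\quad f\in L_2(Q).
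\end{equation}
The hypotheses of Sections~\ref{sec:Fractional} and \ref{sec:Maximal} are
invariant under time reversal, and $J(y,u)\le J(0,0)$ gives
$\|y-y_d\|^2+\varrho\|u\|^2\le\|y_d\|^2$. Thus it suffices to study
\eqref{eqn:Model}. Throughout, $\|\cdot\|$ and $(\cdot,\cdot)$ denote the
$L_2$-norm and inner product on the domain at hand, and $c$ is a generic
positive constant. We extend $f$ by zero to $t\in\R$, and $\nu(x,\cdot)$ by its
limits at $0$ and $T$. Let $D^s$ and $\Hi$ be the Fourier multipliers in time
with symbols $|\omega|^s$ and $i\sgn\omega$, so that $\partial_t=\Hi D$.

Let $0\le s<1/2$, and let $a:\R\to\R$ have bounded variation. We first show that
multiplication by $a$ is bounded on $H^s(\R)$, with norm at most
$c\,(\sup|a|+\Var a)$, and that
\begin{equation}
  \label{eqn:Multiplier}
  (D^s(aw),D^sw)\ge\Bigl(\inf a-\frac{\sec\pi s-1}{2}\Var a\Bigr)\|D^sw\|^2
\end{equation}
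for all real $w\in H^s(\R)$. Let $S$ be the multiplication by $\sgn t$, and
$S_s=D^sSD^{-s}$. In the Fourier variable, $S_s$ has the principal value kernel
$|\omega/\omega'|^s/(i\pi(\omega-\omega'))$. We identify $\hat w$ isometrically
with the pair of functions $e^{\xi/2}\hat w(\pm e^\xi)$, $\xi\in\R$. Then $S_s$
becomes a $2\times2$ convolution operator. For $|\mathrm{Re}\,\zeta|<1/2$, we
have
\[
  \mathrm{p.v.}\!\int_\R\frac{e^{\zeta\xi}\dd\xi}{2\pi\sinh(\xi/2)}=\tan\pi\zeta,
  \qquad
  \int_\R\frac{e^{\zeta\xi}\dd\xi}{2\pi\cosh(\xi/2)}=\sec\pi\zeta.
\]
Hence the symbol of this convolution operator is
\[
  \frac1i\begin{pmatrix}\tan\pi\zeta&\sec\pi\zeta\\
  -\sec\pi\zeta&-\tan\pi\zeta\end{pmatrix},\qquad \zeta=s+i\eta,\quad\eta\in\R.
\]
In the basis $(1,\pm1)/\sqrt2$, the matrix is off-diagonal with entries
$-im(\zeta)$ and $im(-\zeta)$, where $m(\zeta)=\tan(\pi/4+\pi\zeta/2)$. These
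are bounded in $\eta$, so $S_s$ is bounded on $L_2(\R)$. Its adjoint is
$S_{-s}$, and
\[
  \frac{m(s+i\eta)+m(-s+i\eta)}{2}=\frac{\cosh\pi\eta}{\cos\pi s-i\sinh\pi\eta}.
\]
The distance of this number from its value at $s=0$ equals
$(1-\cos\pi s)/|\cos\pi s-i\sinh\pi\eta|$, which is at most $\sec\pi s-1$.
Therefore,
\[
  |(D^s(Sw),D^sw)-(SD^sw,D^sw)|\le(\sec\pi s-1)\|D^sw\|^2.
\]
Both claims now follow from translation invariance and the representation
$a=\mathrm{const}+\frac12\int\sgn(\cdot-t')\dd a(t')$.

Next, let $\beta(\nu)\le\beta$ and $s<s(\beta)$. The latter condition means that
$c_1=\nu_1(1-\frac\beta2(\sec\pi s-1))$ is positive. Following the Hilbert
transform technique of Kaplan \cite{Kaplan}, as used in \cite{DZ,AE}, we define
\[
  B(z,v)=\langle\partial_tz,\mathcal Mv\rangle
  +\langle\nu\nabla_xz,\mathcal M\nabla_xv\rangle,\qquad
  \mathcal M=(1+\delta\Hi)(1+D^{2s}),
\]
on $E=H^{1/2+s}(\R;L_2(\Omega))\cap H^s(\R;H_0^1(\Omega))$, where the brackets
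extend the inner product of $L_2(\Omega\times\R)$. We apply the preceding
estimates to $a=\nu(x,\cdot)$ and integrate over $\Omega$. This shows that $B$
is bounded and that
\[
  B(z,z)\ge\delta\bigl(\|D^{1/2}z\|^2+\|D^{1/2+s}z\|^2\bigr)
  +(c_1-c\,\delta)\bigl(\|\nabla_xz\|^2+\|D^s\nabla_xz\|^2\bigr).
\]
Thus $B$ is coercive for small $\delta>0$. Since $2s\le1/2+s$, the functional
$v\mapsto(f,\mathcal Mv)$ is bounded on $E$. The Lax--Milgram lemma provides
$z\in E$ with $B(z,v)=(f,\mathcal Mv)$ for all $v\in E$, and
$\|z\|_E\le c\|f\|$. The space $\mathcal ME$ contains
$C_0^\infty(\R;H_0^1(\Omega))$, so $\partial_tz+Lz=f$ holds in
$L_2(\R;H^{-1}(\Omega))$. The energy identity on $(-\infty,0)$ gives $z(0)=0$.
Hence $z|_Q$ solves \eqref{eqn:Model}, and we have proved the following result.

\begin{theorem}
  \label{thm:Fractional}
  Let $\beta(\nu)\le\beta<\infty$ and $0\le s<s(\beta)$. Then, for every
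  $y_d\in L_2(Q)$, the state and the adjoint state belong to
  $E_s=H^{1/2+s}(0,T;L_2(\Omega))\cap H^s(0,T;H_0^1(\Omega))$, and
  \[
    \varrho\,\|y\|_{E_s}^2+\|p\|_{E_s}^2\le c\,\|y_d\|_{L_2(Q)}^2,
  \]
  where $c$ depends only on $s$, $\beta$, $\nu_1$, $\nu_2$ and $Q$.
\end{theorem}

The proof for \eqref{eqn:Model} uses no special property of the gradient. It
also applies to $L=G\nu G$ on the circle $\R/2\pi\mathbb Z$, where $G$ has the
symbol $\max\{1,|k|\}^{1/2}$. For this nonlocal operator and $\beta>0$, the
exponent $s(\beta)$ is exact. Indeed, let $\gamma=1/2-s(\beta)$, and let
$W(\theta)$ be the real part of the Hardy class function
$F(\zeta)=e^{i\pi/4}((1+\zeta)/(1-\zeta))^\gamma$ at $\zeta=e^{i\theta}$. For
$\pm\theta\in(0,\pi)$, we have $\arg F=\pi/4\pm\pi\gamma/2$, and thus
$\mathrm{Im}\,F=NW$ with $N(\theta)=(1+\beta)^{\pm1/2}$. Hence $\Hi W+NW$ is
constant, and so is $Z'+G(NGZ)$ for $Z=G^{-1}W$. If $T<\pi$, the coefficient
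$\nu(x,t)=N(t-x)$ satisfies $\beta(\nu)=\beta$, and $z=tZ(t-x)$ solves
\eqref{eqn:Model} with some $f\in L_2$. Since $W$ behaves like
$|\theta|^{-\gamma}$ at $0$, it is not in $L_{1/\gamma}\supset H^{s(\beta)}$.
Consequently, $z\notin H^{1/2+s(\beta)}(0,T;L_2)$.
%
%
\section{Maximal Parabolic Regularity}
\label{sec:Maximal}
Testing \eqref{eqn:Model} with $\partial_tz$ formally produces the term
$\frac12\int_Q\partial_t\nu\,|\nabla_xz|^2$. It enters the state and the adjoint
equation with opposite signs. We give two conditions under which it can be
controlled.

\subsection{Absolutely Continuous Coefficients}
Let $\nu(x,\cdot)$ be absolutely continuous for almost every $x$, and assume
that
\begin{equation}
  \label{eqn:Lambda}
  \Lambda(\nu):=\lim_{R\to\infty}\ \esssup_{x\in\Omega}
  \int_{\{t:\,|\partial_t\nu(x,t)|>R\}}
  |\partial_t\nu|\log|\partial_t\nu|\dd t<2\nu_1.
\end{equation}
We fix $\Lambda'\in(\Lambda(\nu),2\nu_1)$ and write
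$\|w\|_\lambda^2=\lambda\|w\|^2+\|D^{1/2}w\|^2$. We claim that there is a
$\lambda>0$ such that, for almost every $x$, the function $a=\nu(x,\cdot)$
satisfies
\begin{equation}
  \label{eqn:TwoBounds}
  \int_\R|a'|\,w^2\dd t\le\Lambda'\|w\|_\lambda^2
  \quad\mbox{and}\quad
  (aw,(\lambda+D)w)\ge\Bigl(\nu_1-\frac{\Lambda'}2\Bigr)\|w\|_\lambda^2
\end{equation}
for all real $w\in H^1(\R)$.

By density and scaling, we may take $w\in C_0^\infty(\R)$ with
$\|w\|_\lambda=1$. Let $\varphi$ be $w^2$ or $\Hi(w^2)$. We follow the Fourier
proof of Trudinger's inequality, which is not affected by $\Hi$. Let $q\ge2$,
let $q'$ be its conjugate exponent, and let $2/r=1+1/q'$. With respect to the
measure $\mathrm d\omega/2\pi$, the inequalities of Hausdorff--Young, Young and
H\"older give
\[
  \|\varphi\|_{L_q}\le\|\hat w*\hat w\|_{L_{q'}}\le\|\hat w\|_{L_r}^2
  \le\|(\lambda+|\omega|)^{-1}\|_{L_{q'}},
\]
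that is, $\|\varphi\|_{L_q}^q\le\lambda^{-1}((q-1)/\pi)^{q-1}$. Since $e<\pi$,
summation of the exponential series yields
$\int_\R(e^{|\varphi|}-1-|\varphi|)\dd t\le c/\lambda$. For large $R$ and $V>R$,
Young's inequality shows that
\[
  V|\varphi|-(e^{|\varphi|}-1-|\varphi|)\le(1+V)\log(1+V)-V\le V\log V.
\]
Where $|a'|\le R$, we use Cauchy's inequality on $(0,T)$. Choosing first $R$ and
then $\lambda$ large, independently of $x$, we obtain
\[
  \int_\R|a'||\varphi|\dd t\le\int_{\{|a'|>R\}}|a'|\log|a'|\dd t
  +\frac c\lambda+R\Bigl(\frac{T}{\pi\lambda}\Bigr)^{1/2}\le\Lambda'.
\]
For $\varphi=w^2$, this is the first inequality in \eqref{eqn:TwoBounds}. For the
second one, we multiply the identity
\[
  (wDw)(t)=\frac12D(w^2)(t)
  +\frac1{2\pi}\int_\R\frac{|w(t)-w(t')|^2}{|t-t'|^2}\dd t',
\]
cf.\ \cite{CC}, by $a$ and integrate. The last term contributes at least
$\nu_1\|D^{1/2}w\|^2$, and
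$\int aD(w^2)\dd t=\int a'\,\Hi(w^2)\dd t\ge-\Lambda'$. This proves the claim.

Both inequalities in \eqref{eqn:TwoBounds} are preserved if $a$ is replaced by an
average of its translates. We may therefore mollify $\nu$ and $f$ in time. By
difference quotients, the corresponding solution on $\R$ belongs to
$H^1(\R;H_0^1(\Omega))$; cf.\ \cite[Lemma~5]{AE}. We set
$A=\int_\Omega\|\nabla_xz(x,\cdot)\|_\lambda^2\dd x$ and test with
$(\lambda+D)z$ and with $\partial_tz$. Since $(\partial_tz,(\lambda+D)z)=0$, we
get
\[
  \Bigl(\nu_1-\frac{\Lambda'}2\Bigr)A\le\|f\|\bigl(\lambda\|z\|+\|\partial_tz\|\bigr),
  \qquad
  \|\partial_tz\|^2\le\|f\|\|\partial_tz\|+\frac{\Lambda'}2A.
\]
Together with the energy estimate $\|z\|\le c\|f\|$, this gives
$\|\partial_tz\|^2+A\le c\|f\|^2$, uniformly in the mollification. The mollified
coefficients converge boundedly almost everywhere. Hence a weak limit solves the
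original equation on $\R$, and it vanishes at $t=0$ as before. We arrive at the
following theorem.

\begin{theorem}
  \label{thm:LlogL}
  Let $\nu(x,\cdot)$ be absolutely continuous for almost every $x\in\Omega$, and
  let \eqref{eqn:Lambda} hold. Then \eqref{eqn:OS} has maximal regularity, and
  $y,p\in H^{1/2}(0,T;H_0^1(\Omega))$.
\end{theorem}

Condition \eqref{eqn:Orlicz} with $\gamma>1$ implies $\Lambda(\nu)=0$. In
particular, a uniform bound for $\nu(x,\cdot)$ in $W^{1,q}(0,T)$ with any $q>1$
is sufficient.

\subsection{Piecewise Lipschitz Coefficients}
Now let $\mathcal T$ be a finite conforming decomposition of $Q$ into simplices,
and let $\nu|_K$ be Lipschitz continuous for every $K\in\mathcal T$. We will
differentiate along a velocity field that follows the mesh. Its gradient becomes
singular when the topology of the time slices changes, and we compensate for
this by a small amount of elliptic regularity.

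First, there is a $\vartheta\in(0,1/4)$ such that
\begin{equation}
  \label{eqn:Elliptic}
  \|\nabla_xv\|_{H^\vartheta(\Omega)}\le c\,\|Lv\|^{\vartheta}\|\nabla_xv\|^{1-\vartheta}
\end{equation}
for almost all $t$ and all $v\in H_0^1(\Omega)$ with $Lv\in L_2(\Omega)$, where
$c$ does not depend on $t$. We recall the argument from \cite{BGL}. On a bounded
Lipschitz domain, the inverse Dirichlet Laplacian maps $H^{-3/4}(\Omega)$
boundedly into $H^{5/4}(\Omega)$; see \cite{JK}. Hence the $L_2$-orthogonal
projector $\Pi=\nabla_x\Delta_x^{-1}\mathrm{div}_x$ is bounded on
$H^{1/4}(\Omega)^d$. Indicator functions of half-spaces are multipliers of
$H^{1/4}$ with a uniform bound \cite[Chapter~1]{LM}, and therefore so are the
functions $\nu(\cdot,t)$. On $L_2(\Omega)^d$, the operator $\Pi(1-\nu/\nu_2)$ has
norm at most $1-\nu_1/\nu_2$. By interpolation, it is a strict contraction on
$H^\vartheta(\Omega)^d$ for small $\vartheta$, uniformly in $t$. The identity
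\[
  \nabla_xv=\Pi\bigl((1-\nu/\nu_2)\nabla_xv\bigr)-\nu_2^{-1}\nabla_x\Delta_x^{-1}Lv
\]
and a Neumann series give
$\|\nabla_xv\|_{H^\vartheta}\le c\|Lv\|_{H^{\vartheta-1}}$. Interpolation between
$H^{-1}$ and $L_2$ yields \eqref{eqn:Elliptic}.

Next, let $t_0<t_1$ be consecutive time coordinates of vertices of $\mathcal T$,
and let $K$ meet the slab $t_0<t<t_1$. The vertices of $K$ with $t\le t_0$ span a
face $F_-$, and the remaining ones span a face $F_+$. Every point $P=(x,t)$ of
$\overline K$ in the slab has a unique representation
\[
  P=(1-\theta)P_-+\theta P_+,\qquad P_\pm\in F_\pm,\quad0<\theta<1.
\]
We define $b(P)\in\R^d$ by requiring that $(b(P),1)$ be parallel to $P_+-P_-$.
This field is bounded and, by conformity, continuous in the slab. Its
trajectories are parts of the segments $[P_-,P_+]$, so they preserve every
simplex and every face.

If $F_+$ is a vertex, then $P_+$ is constant. Otherwise,
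$|\nabla P_+|\le c/\theta$, and $F_-$ has at most $d$ vertices. In this case, the
spatial projection of $F_-$ lies in a hyperplane $\Gamma\subset\R^d$, and
$P-P_-=\theta(P_+-P_-)$ implies $t-t_0+\dist(x,\Gamma)\le c\,\theta$. The same
reasoning applies to $P_-$. With $\tau=\min\{t-t_0,t_1-t\}$ and finitely many
hyperplanes $\Gamma$, we thus have
\[
  |\nabla b|\le c\sum_\Gamma\frac1{\tau+\dist(x,\Gamma)}
  \le c\,\tau^{2\vartheta-1}\sum_\Gamma\dist(x,\Gamma)^{-2\vartheta}.
\]
We use Hardy's inequality
$\|\dist(\cdot,\Gamma)^{-\vartheta}\varphi\|\le c\|\varphi\|_{H^\vartheta}$,
valid for $\vartheta<1/2$ \cite[Chapter~1]{LM}, then \eqref{eqn:Elliptic} and
Young's inequality. For every $\varepsilon>0$, this gives
\begin{equation}
  \label{eqn:Absorb}
  \int_\Omega|\nabla b|\,|\nabla_xv|^2\dd x\le\varepsilon\|Lv\|^2
  +c_\varepsilon\,\tau^{-\frac{1-2\vartheta}{1-\vartheta}}\|\nabla_xv\|^2.
\end{equation}
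The weight on the right is integrable over $(t_0,t_1)$.

Suppose that the solution of \eqref{eqn:Model} satisfies
$z(t_0)\in H_0^1(\Omega)$. For small $\delta>0$, let $z_\delta$ solve the same
differential equation on $(t_*,t_1-\delta)$, $t_*=t_0+\delta$, with
$z_\delta(t_*)=z(t_0)$. We set
\[
  \dot z_\delta=\partial_tz_\delta+b\cdot\nabla_xz_\delta,\qquad
  f_\delta=f+b\cdot\nabla_xz_\delta\in L_2,\qquad
  \mathcal E(t)=\int_\Omega\nu|\nabla_xz_\delta|^2\dd x.
\]
On this interval, the flow $\chi_t(x)=x+(t-t_*)b(x,t_*)$ is a bi-Lipschitz map of
$\Omega$ onto itself. Denoting composition with $\chi_t$ by a tilde, we obtain
$j\,\partial_t\tilde z_\delta-\mathrm{div}_x(A\nabla_x\tilde z_\delta)=j\tilde f_\delta$,
where $j=\det\nabla_x\chi_t$ and
$A=j\tilde\nu\,(\nabla_x\chi_t)^{-1}(\nabla_x\chi_t)^{-\top}$. Since the
trajectories do not cross interfaces, $j$ and $A$ are Lipschitz in $t$ with
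values in $L_\infty(\Omega)$. Moreover,
$\partial_tA\le c\,(1+|\nabla b|\circ\chi_t)A$ in the sense of quadratic forms,
with $c$ independent of $\delta$.

We test the Faedo--Galerkin approximations of the transformed problem with their
time derivatives, choosing initial values that converge in $H_0^1(\Omega)$. The
approximations converge strongly in $L_2(t_*,t_1-\delta;H_0^1(\Omega))$. Passing
to the limit and transforming back, we find that $\dot z_\delta\in L_2$ and
\[
  \int_{t_*}^t\|\dot z_\delta\|^2\dd t'+\mathcal E(t)\le\mathcal E(t_*)
  +\int_{t_*}^t\Bigl(\|f_\delta\|^2
  +c\int_\Omega(1+|\nabla b|)|\nabla_xz_\delta|^2\dd x\Bigr)\dd t'.
\]
We insert \eqref{eqn:Absorb} and $Lz_\delta=f_\delta-\dot z_\delta$, absorb the
term containing $\dot z_\delta$, and apply Gronwall's lemma. This bounds
$\|\partial_tz_\delta\|$ and $\sup_t\mathcal E(t)$ independently of $\delta$.
Furthermore, $\|z_\delta(t)-z(t)\|\le\|z(t_0)-z(t_*)\|\to0$ as $\delta\to0$.
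Hence $\partial_tz$ is square integrable on the slab, and
$z(t_1)\in H_0^1(\Omega)$. Induction over the finitely many slabs proves the
following theorem.

\begin{theorem}
  \label{thm:Mesh}
  Let $\nu$ be Lipschitz continuous on each element of a finite conforming
  simplicial decomposition $\mathcal T$ of $Q$. Then \eqref{eqn:OS} has maximal
  regularity.
\end{theorem}

The constants in the proof depend on $\mathcal T$. For a finite element method,
$\mathcal T$ can be any fixed mesh that resolves $\nu$.
%
%
\section{Counterexamples}
\label{sec:Counterexamples}
Both examples are built in one space dimension. The coefficient $\nu$ will be
defined on $\R^2$, bounded, uniformly positive, nondecreasing in $t$, and
constant on each of the sets $\{x<0\}$ and $\{x>1\}$. For $\mu=1/\nu$, the map
$t\mapsto\mu(\cdot,t)$ will be continuous in $L_{1,\mathrm{loc}}(\R)$. The
mechanism is that a local increase of $\nu$ raises the flux nearby, and that
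this can be repeated on all scales while $\nu$ increases only once at each
point.

\paragraph{A reference solution.}
Let $\mu_n$ be mollifications of $\mu$ in $(x,t)$, and $\nu_n=1/\mu_n$. Let $w_n$
be the bounded smooth solution of $\partial_t(\mu_nw_n)=\partial_x^2w_n$ on
$\R\times(-1,1)$ with $w_n(\cdot,-1)=1$. Equivalently,
\begin{equation}
  \label{eqn:Flux}
  \partial_tw_n-\nu_n\partial_x^2w_n=-\nu_n(\partial_t\mu_n)\,w_n.
\end{equation}
Since $\partial_t\mu_n\le0$, the maximum principle gives $w_n\ge1$. We define
$Y_n$ by $\partial_xY_n=\mu_nw_n$, $\partial_tY_n=\partial_xw_n$ and
$Y_n(0,-1)=0$. Then $\partial_tY_n=\partial_x(\nu_n\partial_xY_n)$ and
$|Y_n(x,-1)|\le c|x|$. Testing with $e^{-|x|}Y_n$ shows that $Y_n$ is bounded in
$L_2(-1,1;H^1_{\mathrm{loc}}(\R))$. Along a subsequence, $(Y_n,w_n)$ converges
weakly to a pair $(Y,w)$ with
\begin{equation}
  \label{eqn:Reference}
  \partial_xY=\mu w,\qquad\partial_tY=\partial_xw,\qquad w\ge1.
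\end{equation}

It suffices to prove that
\begin{equation}
  \label{eqn:Goal}
  Y\notin H^\sigma(0,1;L_2(-\ell,\ell))\quad\mbox{for some }\ell\ge2.
\end{equation}
Indeed, let us regard $\nu$ and $Y$ as functions of $(x_1,t)$. Let $\eta$ be a
tensor product of smooth cut-off functions that has compact support in
$\R^d\times(-1,1]$ and equals one on $[-\ell,\ell]^d\times[0,1]$. Since $\nu$ is
locally constant on the support of $\partial_{x_1}\eta$, we have
\[
  (\partial_t+L)(\eta Y)=(\partial_t\eta-\nu\Delta_x\eta)\,Y
  -2w\,\partial_{x_1}\eta\in L_2.
\]
We apply a parabolic dilation, a translation, and a time reversal that together
map $t=1$ to $t=0$ and the support of $\eta$ into $\Omega\times[0,T)$. Then $\nu$
becomes a coefficient on $Q$ that is nonincreasing in $t$, and $\eta Y$ becomes a
function $p\in P_T$ with $-\partial_tp+Lp\in L_2(Q)$. We define $y$ by the first
equation in \eqref{eqn:OS}, and $y_d\in L_2(Q)$ by the second one. By
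\eqref{eqn:Goal}, the optimal control $u=-p/\varrho$ for this target is not in
$H^\sigma(0,T;L_2(\Omega))$.

\paragraph{Growth of the flux.}
We use a Cantor construction of a kind familiar from parabolic potential theory;
see, e.g., \cite{TW}. On a rectangle $R=[x_R,x_R+r]\times[t_R,t_R+r^2]$, we
introduce the local coordinates $\xi=(x-x_R)/r$ and $\tau=(t-t_R)/r^2$. In these
coordinates, the two children and the enlargement of $R$ are
\[
  R^0=[0,\tfrac12]\times[0,\tfrac14],\qquad
  R^1=[\tfrac12,1]\times[\tfrac34,1],\qquad
  R^*=[-1,2]\times[0,1].
\]
Starting from $[0,1]^2$, we obtain $2^j$ rectangles of generation $j$, with
$r=2^{-j}$. They are labelled by $j$ binary digits and have disjoint time
intervals. If $\mu$ is independent of time for $1/4<\tau<3/4$, we set
\[
  e(R)=\int_0^1\bigl(\mu(\xi,0)-\mu(\xi,\tfrac14)\bigr)\dd\xi\ge0,
\]
and otherwise we set $e(R)=0$. We show that there is an absolute constant
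$c_0\in(0,1]$ such that, if $1/2\le\nu\le2$, then $w\ge a(R)$ almost everywhere
in $R^*$, where
\begin{equation}
  \label{eqn:Growth}
  a([0,1]^2)=1,\qquad a(R^0)=a(R),\qquad a(R^1)=(1+c_0e(R))\,a(R).
\end{equation}

Let $a_n(R)=\min_{R^*}w_n$. The enlarged children lie in $R^*$, so
$a_n(R^0)\ge a_n(R)$ and $a_n(R^1)\ge a_n(R)$. Now let $e(R)>0$, and let $e_n$ be
the same integral for $\mu_n$. The function $v=w_n-a_n(R)$ is nonnegative in
$R^*$. On $X=[-\frac14,\frac74]$, the function
$\psi(\xi)=\cos^2(\frac\pi2(\xi-\frac34))$ satisfies $\psi''\ge-\pi^2\psi$. It is
positive on $[0,\frac32]$, and it vanishes with its derivative on $\partial X$.
Hence
\[
  \frac{\mathrm d}{\mathrm d\tau}\int_X\mu_nv\psi\dd\xi
  \ge-2\pi^2\int_X\mu_nv\psi\dd\xi-a_n(R)\int_X\partial_\tau\mu_n\,\psi\dd\xi,
\]
and integration gives $\max_Xv(\cdot,\frac25)\ge c\,e_na_n(R)$. For large $n$, we
have $\partial_\tau v=\nu_n\partial_\xi^2v$ in
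$(-1,2)\times(\frac13,\frac23)$. The Harnack inequality of Krylov and Safonov
\cite{KS} states that nonnegative solutions of such an equation satisfy
$\max_Xv(\cdot,\frac25)\le c\min_Xv(\cdot,\frac35)$, where $c$ depends only on the
bounds for $\nu_n$. By \eqref{eqn:Flux}, $v$ is a supersolution for
$\partial_\tau-\nu_n\partial_\xi^2$, whereas $e^{-2\pi^2\tau}\psi$ is a
subsolution. Comparison on $X\times[\frac35,1]$ yields $v\ge c_0e_na_n(R)$ on
$[0,\frac32]\times[\frac34,1]=(R^1)^*$. Since $e_n\to e(R)$, induction gives
$\liminf_na_n(R)\ge a(R)$, and the claim follows by weak convergence.

\paragraph{A consequence of time regularity.}
Let
\[
  X_1=(\tfrac14,\tfrac12),\quad X_2=(\tfrac34,1),\quad
  T_1=(\tfrac1{16},\tfrac3{16}),\quad T_2=(\tfrac14,\tfrac34).
\]
We say that $R$ has a \emph{switch of size} $\varepsilon>0$ if, in local
coordinates, $\mu$ equals a constant $\mu_0$ on $X_1\times T_1$, $X_2\times T_1$
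and $X_2\times T_2$, and equals $\mu_0-\varepsilon$ on $X_1\times T_2$. We set
\[
  W(R)=\essinf_{\tau\in T_1}\int_{1-\ell}^1w\dd\xi.
\]
Suppose that $Y\in H^\sigma(0,1;L_2(-\ell,\ell))$ with $0<\sigma\le1$. Then every
family $\mathcal F$ of rectangles of one generation with switches of size
$\varepsilon$ satisfies
\begin{equation}
  \label{eqn:Necessary}
  \varepsilon^2\sum_{R\in\mathcal F}r\,W(R)^2\le c\,r^{4\sigma-4},
\end{equation}
where $c$ is independent of $\mathcal F$, $r$ and $\varepsilon$.

To see this, we fix smooth nonnegative functions $\alpha_1$, $\alpha_2$,
$\phi_0$, $\phi_1$, $\phi_2$ of integral one with compact supports in $T_1$,
$T_2$, $(-\ell,2)$, $X_1$, $X_2$, respectively, such that $\phi_0>0$ on
$[1-\ell,1]$. Let $W_{im}=\iint w\,\alpha_i(\tau)\phi_m(\xi)\dd\xi\dd\tau$. Let
$O_R$ be the norm in $L_2((-\ell,2)\times(0,1))$, in local coordinates, of $Y/r$
minus its mean value with respect to $\tau$. We test
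$\partial_\tau(Y/r)=\partial_\xi w$ with
$\alpha_i\int_{-\ell}^\xi(\phi_m-\phi_{m'})$, and $\partial_\xi(Y/r)=\mu w$ with
$(\alpha_1-\alpha_2)\phi_m$. In both cases, $Y$ is integrated against a function
of mean zero in $\tau$. Therefore,
\[
  |W_{im}-W_{im'}|+\mu_0|W_{12}-W_{22}|
  +|\mu_0W_{11}-(\mu_0-\varepsilon)W_{21}|\le c\,O_R.
\]
By the first two terms, all $W_{im}$ agree up to $c\,O_R$. The third term then
gives $\varepsilon W(R)\le c\,\varepsilon W_{10}\le c\,O_R$. Scaling and
Poincar\'e's inequality on the time interval $I_R$ of $R$ yield
$O_R^2\le c\,r^{4\sigma-5}|Y|_{H^\sigma(I_R;L_2(-\ell,\ell))}^2$. Summation over
the disjoint intervals $I_R$ proves \eqref{eqn:Necessary}.

\subsection{Discontinuous Coefficient}
Let $g$ be the Cantor function that equals $0$ for $t\le0$, equals $1$ for
$t\ge1$, and satisfies
\[
  g(t)=\tfrac12g(4t)+\tfrac12g(4t-3).
\]
In the local coordinates of any rectangle, its graph over $0\le\tau\le1$ is again
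the graph of $g$. For $\beta>0$ and $\kappa=\sqrt{1+\beta}$, we consider
\[
  \nu(x,t)=\begin{cases}\kappa,&x<g(t),\\ \kappa^{-1},&x\ge g(t).\end{cases}
\]
Then $\beta(\nu)=\beta$. Since $g=1/4$ on $T_1$ and $g=1/2$ on $T_2$, every
rectangle has a switch of size $\beta/\kappa$, and $e(R)=\beta/(2\kappa)$.

First, let $\beta\le3$ and $\ell=2$. Then $\kappa\le2$ and $W(R)\ge a(R)$. By
\eqref{eqn:Growth}, the sum of $r\,a(R)^2$ over generation $j$ is at least
$(1+c_0\beta/4)^j\ge2^{jc_0\beta/4}$. Thus \eqref{eqn:Necessary} forces
$1-\sigma\ge c_0\beta/16$, and \eqref{eqn:Goal} holds for $\sigma=1-c_*\beta$
with $c_*=c_0/17$.

For large $\beta$, we use a self-similar barrier. Self-similar focusing at a
single point appears in \cite{McNamara,Krylov}. Here the interface produces it at
many points. We fix an integer $k\ge1$ and set $\ell=4k+2$, $\gamma=2/k$ and
$\delta=2^{-k-1}$. For a positive multiple $j$ of $k$, let $\mathcal F$ consist
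of the $r^{1/k-1}$ rectangles of generation $j$ whose digits in the positions
$k,2k,\dots,j$ equal $1$. The upper right corner $(x',t')$ of $R\in\mathcal F$
satisfies $x'=g(t')$, $t'\ge4^{-k}$, and
\begin{equation}
  \label{eqn:Hoelder}
  \delta\sqrt{t'-t}\le g(t')-g(t)\le2\sqrt{t'-t}\qquad\mbox{for }0\le t<t'.
\end{equation}
Indeed, if $4^{-n-1}<t'-t\le4^{-n}$, then $[t,t']$ meets at most one time
interval of generation $n$, which gives the upper bound. For the lower bound, we
continue the label of $R$ by ones and denote the corresponding nested time
intervals by $I_n\ni t'$. Let $t\in I_n\setminus I_{n+1}$, and let $m$ be the
multiple of $k$ with $n+2\le m\le n+k+1$. The sibling of $I_m$ lies between $t$
and $t'$, and $g$ increases on it by $2^{-m}\ge\delta\sqrt{t'-t}$.

With $h=\sqrt{t'-t}$ and $\zeta=(x-x')/h$, we define
\[
  \Phi(x,t)=h^{-\gamma}\phi(\zeta),\qquad
  \phi(\zeta)=(1+\zeta/\ell)_+^2\,\chi(\zeta).
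\]
Here $\chi=1$ for $\zeta\le-\delta$, $\chi=\sin^2(\pi\zeta/(2\delta))$ on
$[-\delta,0]$, and $\chi=0$ for $\zeta\ge0$. Then $\phi\in W^{2,\infty}(\R)$, and
\[
  2h^{\gamma+2}(\partial_t\Phi+\nu\partial_x^2\Phi)
  =\gamma\phi+\zeta\phi'+2\nu\phi''.
\]
We check that this expression is nonnegative for $0<t<t'$ if $\kappa$ exceeds a
number depending only on $k$. Note that $\zeta\phi'\ge-\phi/k$ on $(-2,0)$.
\begin{itemize}
  \item On $(-\ell,-2)$, we have $\nu=\kappa$ by \eqref{eqn:Hoelder}, and
  $\zeta\phi'+2\kappa\phi''\ge-1/2+4\kappa/\ell^2$.
  \item On $(-2,-\delta)$, we have $\phi''>0$.
  \item On $(-\delta,0)$, we have $\nu=\kappa^{-1}$ by \eqref{eqn:Hoelder}. Since
  $\phi>0$ on $[-\delta,0)$ and $\phi''(0-)>0$, there is a constant $C_k$ with
  $\phi''\ge-C_k\phi$. Thus $\kappa\ge2kC_k$ suffices.
\end{itemize}
By \eqref{eqn:Reference}, $\partial_t(\mu w)=\partial_x^2w$. Consequently,
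\[
  \frac{\mathrm d}{\mathrm dt}\int_\R\mu w\Phi\dd x
  =\int_\R\mu w\,(\partial_t\Phi+\nu\partial_x^2\Phi)\dd x\ge0
\]
in the sense of distributions on $(0,t')$. Since $w\ge1$ and $t'\ge4^{-k}$, the
integral $\int\mu w\Phi\dd x$ has a positive lower bound on $(0,t'/2)$ that is
independent of $j$ and $R$. Hence $\int_{x'-\ell h}^{x'}w\dd x\ge c\,h^\gamma$
for almost all $t\in(0,t')$. For $\tau\in T_1$, we have $r/2\le h\le r$, and thus
$W(R)\ge c\,r^{\gamma-1}$. The left-hand side of \eqref{eqn:Necessary} is then at
least $c\,r^{5/k-2}$, which forces $\sigma\le1/2+5/(4k)$. Since $k$ is arbitrary,
we obtain the following theorem.

\begin{theorem}
  \label{thm:Staircase}
  Let $\Omega$, $T$ and $\varrho$ be given. There is an absolute constant
  $c_*>0$ with the following property. Assume that either
  \begin{itemize}
    \item[(i)] $0<\beta\le3$ and $\sigma=1-c_*\beta$, or
    \item[(ii)] $1/2<\sigma\le1$ and $\beta$ is sufficiently large, depending
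    only on $\sigma$.
  \end{itemize}
  Then there are a target $y_d\in L_2(Q)$ and a coefficient $\nu$ with
  $\beta(\nu)=\beta$, which is nonincreasing in $t$ and takes only the values
  $(1+\beta)^{\pm1/2}$, such that the adjoint state and the optimal control do
  not belong to $H^\sigma(0,T;L_2(\Omega))$. In particular, neither
  $\partial_tp$ nor $Lp$ belongs to $L_2(Q)$.
\end{theorem}

Let $\sigma^*(\beta)$ be the supremum of all $\sigma\le1$ such that
$u\in H^\sigma(0,T;L_2(\Omega))$ whenever $\beta(\nu)\le\beta$ and
$y_d\in L_2(Q)$. Theorems~\ref{thm:Fractional} and \ref{thm:Staircase} give
\[
  c_*\beta\le1-\sigma^*(\beta)\le\frac1\pi\arcsin\frac{\beta}{2+\beta}
  \le\frac{\beta}{2\pi}\quad\mbox{for }0<\beta\le3,
  \qquad\lim_{\beta\to\infty}\sigma^*(\beta)=\frac12.
\]

\subsection{Continuous Coefficient}
In the second example, we stop the construction at different generations in
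different places. We define $M$ by $e^{c_0M/128}=16$, choose an integer $N\ge M$,
and set $n_i=2^iN$ and $\varepsilon_i=M/n_i\le1/2$ for $i\ge1$. A rectangle of
generation $j$ is called \emph{active} if its digits in all positions $n_i\le j$
equal $1$. Let $\mathcal F_i$ consist of the children $R^0$ of the active
rectangles $R$ of generation $n_i-1$. No rectangle in $\bigcup_i\mathcal F_i$
descends from another one, so their spatial intervals do not overlap.

Let $\chi_1\in C_0^\infty(0,\frac34)$ satisfy $0\le\chi_1\le1$ and $\chi_1=1$ on
$X_1$. Let $\chi_2$ be smooth and nondecreasing, with $\chi_2=0$ on
$(-\infty,\frac3{16}]$ and $\chi_2=1$ on $[\frac14,\infty)$. We define
$\nu=1/\mu$ by
\[
  \mu(x,t)=1-\sum_{i\ge1}\ \sum_{R\in\mathcal F_i}\varepsilon_i\,
  \chi_1\Bigl(\frac{x-x_R}{r}\Bigr)\chi_2\Bigl(\frac{t-t_R}{r^2}\Bigr),
  \qquad r=2^{-n_i}.
\]
The series converges uniformly, and at most one term is present for each $x$.
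Hence $\nu$ is continuous, $\nu(x,\cdot)$ is smooth and nondecreasing, and
$1\le\nu\le1+M/N$. If the term at $x$ belongs to $\mathcal F_i$, then
$\int\partial_t\nu\dd t\le2\varepsilon_i$ and $\partial_t\nu\le c\,4^{n_i}$.
Therefore,
\[
  \int_\R\partial_t\nu\,\log(e+\partial_t\nu)\dd t\le c\,\varepsilon_in_i=cM.
\]
We take $\ell=2$. The dilation that transfers the example to $Q$ then depends
only on $Q$, and it increases this integral by at most $1$ if $N$ is large.

Let $A_j$ be the sum of $r\,a(R)^2$ over the active rectangles of generation $j$.
Let $i\ge2$, and let $R$ be active of generation $j$, where
$n_{i-1}\le j\le n_i-2$. Then both children of $R$ are active. Every rectangle in
$\bigcup_m\mathcal F_m$ either descends from $R$ or has a time interval disjoint
from that of $R$. Thus $\mu$ is independent of time for $1/4<\tau<3/4$. Half of
the descendants of $R^0$ in generation $n_i$ belong to $\mathcal F_i$, and $\mu$
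drops by $\varepsilon_i$ on at least a quarter of the width of each of them. This
gives $e(R)\ge\varepsilon_i/16$, and \eqref{eqn:Growth} implies
$A_{j+1}\ge(1+c_0\varepsilon_i/16)A_j$. There are at least $n_i/4$ such values of
$j$, and $A_{n_{i-1}}\ge\frac12A_{n_{i-1}-1}$. Consequently,
\[
  A_{n_i-1}\ge\tfrac12\Bigl(1+\frac{c_0\varepsilon_i}{16}\Bigr)^{n_i/4}A_{n_{i-1}-1}
  \ge\tfrac12e^{c_0M/128}A_{n_{i-1}-1}=8A_{n_{i-1}-1}.
\]
Each $R\in\mathcal F_i$ has a switch of size $\varepsilon_i$, and
\[
  \varepsilon_i^2\sum_{R\in\mathcal F_i}r\,W(R)^2
  \ge\tfrac12\varepsilon_i^2A_{n_i-1}\ge c\,2^i.
\]
This contradicts \eqref{eqn:Necessary} for $\sigma=1$. Hence \eqref{eqn:Goal}
holds with $\sigma=1$, which proves our last result.

\begin{theorem}
  \label{thm:Continuous}
  There is an absolute constant $C_*$ with the following property. For all
  $\Omega$, $T$, $\varrho$ and $\varepsilon>0$, there are a target
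  $y_d\in L_2(Q)$ and a coefficient $\nu\in C(\overline Q)$ with
  $1\le\nu\le1+\varepsilon$ such that $\nu(x,\cdot)$ is smooth and nonincreasing
  for every $x$,
  \[
    \sup_{x\in\Omega}\int_0^T|\partial_t\nu|\log(e+|\partial_t\nu|)\dd t\le C_*,
  \]
  and neither $\partial_tp$ nor $Lp$ belongs to $L_2(Q)$.
\end{theorem}

In particular, the bound in \eqref{eqn:Lambda} cannot be replaced by
$\Lambda(\nu)<\infty$.
%
%
\section{Conclusions}
\label{sec:Conclusions}
We showed that pointwise bounded variation of the diffusion coefficient does not
imply maximal regularity of the optimality system. A uniform bound $\beta$ on the
relative variation gives every order of time regularity below $1/2+s(\beta)$.
The deficit is of exact order $\beta$ as $\beta\to0$, and the guaranteed order
tends to $1/2$ as $\beta\to\infty$. On the scale \eqref{eqn:Orlicz}, the
threshold for maximal regularity is $L\log L$. Coefficients that are piecewise
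Lipschitz on a conforming simplicial space-time mesh always have maximal
regularity, so the strong form of the optimality system used by time-upwind
schemes is valid for them. We proved exactness of $s(\beta)$ only for a nonlocal
model operator. The value of $\sigma^*(\beta)$ for the differential operator and
the best constant in \eqref{eqn:Lambda} remain open.

\end{document}
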